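# Max-Min Fairness Linear Transceiver Design for a MIMO Interference Channel Is Fixed-Parameter Approximable in the Number of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a $K$-user multi-input multi-output (MIMO) interference channel with one stream per user, individual power budgets, and arbitrarily many antennas. Maximizing the minimum signal to interference plus noise ratio (SINR) is polynomial time solvable for single-antenna transmitters and NP-hard in general. We prove that, for rational data of total length $b$, a design within a factor $1-\epsilon$ of the global optimum can be computed deterministically in $(K/\epsilon)^{O(K^2)}b^{O(1)}$ bit operations. The antenna numbers and the dynamic range of the channels thus enter only through a polynomial of fixed degree in $b$. Under the Exponential Time Hypothesis, the exponent $K^2$ is optimal up to a constant factor. There is then a constant $c>0$ such that, for every sufficiently large fixed $K$, no algorithm achieves this accuracy in time $O((b/\epsilon)^{cK^2})$. Under the same hypothesis, even a $2^K$-approximation cannot be computed in time $2^{o(K^2)}b^{O(1)}$.

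**Index Terms:** Approximation scheme, beamforming, max-min fairness, MIMO interference channel, parameterized complexity.

## I. Introduction

Large antenna arrays allow a few interfering links to share the same time and frequency. To serve the links fairly, one chooses all transmit and receive beamformers jointly so that the smallest SINR is as large as possible. This problem is nonconvex, and its number of variables grows with both the users and the antennas. We ask how the cost of global optimization depends on each.

Existing complexity results classify the problem by antenna configuration. It is polynomial time solvable for single-antenna receivers (MISO) [1], [2]. Liu, Hong, and Dai [3] proved the same for single-antenna transmitters (SIMO). With multiple antennas at both ends it is NP-hard [4], [5], and strongly so with two antennas per node [6]. The related interference alignment problem is also NP-hard [7]. These reductions use many users and few antennas. The algorithms of [4], [5], [8], and the two-user algorithm of [9], do not guarantee global optimality for MIMO channels.

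For few users, the strongest global guarantee known to us comes from the theory of systems with few quadratic constraints [10]–[12]. A direct application of the Grigoriev–Pasechnik algorithm [11] costs $(KN)^{O(K^2)}$ times a polynomial factor, where $N$ is the largest number of antennas at a node. The degree in $N$ therefore grows with $K$. In SIMO and MISO channels, by contrast, each optimal beamformer can be taken in the span of $K$ known channel vectors [3], [13], so excess antennas can be removed at the outset. In a MIMO channel the corresponding span depends on the unknown beamformers at the other end.

In this paper we prove a substitute for that reduction which holds for all MIMO channels. We construct a list of subspaces whose dimension is polynomial in $K/\epsilon$. For every design, one of these subspaces reproduces all its signal and interference gains to high precision, using slightly longer beamformers. This yields a $(1-\epsilon)$-approximation in time $(K/\epsilon)^{O(K^2)}b^{O(1)}$ for rational data of length $b$, with no assumption on channel rank, conditioning, or signal to noise ratio (Theorem 3.1). We then show that the exponent is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem 4.1).

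## II. Problem Formulation

Transmitter $j$ has $M_j$ antennas and power budget $P_j>0$. Receiver $k$ has $L_k$ antennas and observes

$$\sum_{j=1}^K H_{kj}\sqrt{P_j}\,v_js_j+z_k .$$

Here $H_{kj}\in\mathbb C^{L_k\times M_j}$ is known, $v_j$ is a transmit beamformer, the $s_j$ are independent unit-power symbols, and $z_k\sim\mathcal{CN}(0,\sigma_k^2I)$ with $\sigma_k^2>0$. A unit-norm receive beamformer $u_k$ produces the *gains* $g_{kj}=u_k^\dagger H_{kj}v_j$ and

$$\mathrm{SINR}_k=\frac{P_k|g_{kk}|^2}{\sigma_k^2+\sum_{j\ne k}P_j|g_{kj}|^2}.\tag{1}$$

Normalizing a shorter nonzero $u_k$ cannot decrease (1). The design problem can thus be written as

$$\gamma^*=\max_{u,v}\ \min_k\ \mathrm{SINR}_k\qquad\text{s.t.}\quad \|u_k\|\le1,\ \ \|v_k\|\le1,\ \ k=1,\dots,K.\tag{2}$$

The case $M_1=\dots=M_K=1$ is the problem of [3]. A feasible design is *$\epsilon$-optimal* if its minimum SINR is at least $(1-\epsilon)\gamma^*$.

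We work in the Turing model. The numbers $P_j$, $\sigma_k^2$ and the real and imaginary parts of all channel entries are rational, with total binary length $b$. Accuracy parameters may be rounded down to powers of $1/2$. We assume that every $H_{kk}$ is nonzero, since otherwise $\gamma^*=0$. Selecting a nonzero entry of each $H_{kk}$ gives the lower bound in

$$2^{-O(b)}\le\gamma^*\le2^{O(b)}.\tag{3}$$

Also, (1) is $2^{O(b)}$-Lipschitz as a function of gains of magnitude $2^{O(b)}$.

Unmarked norms are Euclidean or spectral. We use three standard polynomial time procedures: exact rational linear algebra, approximation of the spectral decomposition of a rational symmetric matrix to a prescribed number of bits, and the ellipsoid method [14].

## III. Computational Complexity Analysis

Stack the real and imaginary parts of all beamformers into a vector $x\in\mathbb R^n$. Problem (2) depends on $x$ only through $O(K^2)$ quadratic forms, namely the real and imaginary parts of the gains and the squared beamformer norms. We first explain how to optimize over a given subspace, and then construct the subspaces.

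### A. Optimization over a Given Subspace

We use the following theorem of Grigoriev and Pasechnik [11]. Let $Q:\mathbb R^D\to\mathbb R^r$ be a quadratic map and let $p$ be a polynomial of degree $d$ in $r$ variables, both with integer coefficients. One can compute a finite subset of $\{w:p(Q(w))=0\}$, in real univariate representation, that meets every connected component. This takes $(dD)^{O(r)}$ operations on integers whose length is at most $(dD)^{O(r)}$ times that of the input.

**Lemma 3.1:** Let $W\subseteq\mathbb R^n$ be a $D$-dimensional subspace with a rational basis of length $b'$. A feasible rational design whose value is at most $\eta$ below the optimum of (2) over $W$ can be computed in time $(KD)^{O(K^2)}(b+b'+\log(1/\eta))^{O(1)}$.

*Proof:* Fix a rational target $\gamma$ and clear the denominators in $\mathrm{SINR}_k\ge\gamma$. Add a squared slack variable to each of these inequalities and to each norm constraint. The sum of squares of the resulting equations is a polynomial of degree four in $O(K^2)$ quadratic forms in $D+3K$ variables. The cited theorem decides whether it has a zero, and finds one if so.

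By (3), $O(b+\log(1/\eta))$ bisection steps on $\gamma$ suffice. Finally, shrink the algebraic solution slightly and round it to a feasible rational point. The Lipschitz bound controls the loss. ■

Taking $W=\mathbb R^n$ gives the bound quoted in the Introduction.

### B. Reduction of the Dimension

At high signal to noise ratio, a tiny error in an interference gain can destroy the SINR. The gains must therefore be reproduced much more accurately than the norms. The next proposition achieves this, using the fact that all gains change sign under $(u,v)\mapsto(u,-v)$.

**Proposition 3.1:** Let $A_1,\dots,A_m,B_1,\dots,B_m$ be rational symmetric $n\times n$ matrices of total length $b$, with $\|B_i\|\le1$. Let $J$ be a given diagonal matrix with entries $\pm1$ such that $JA_iJ=-A_i$ for all $i$. For $\epsilon,\tau\in(0,1)$, one can compute in time

$$(m/\epsilon)^{O(m)}\,(b+\log(1/\tau))^{O(1)}$$

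rational bases of a list of subspaces of dimension $O(m^8/\epsilon^4)$ with the following property. For every $x$ with $\|x\|\le1$, some listed subspace contains a vector $y$ such that

$$|y^TA_iy-x^TA_ix|\le\tau,\qquad |y^TB_iy-x^TB_ix|\le\epsilon,\qquad i=1,\dots,m.\tag{4}$$

The dimension bound is independent of $n$, $\tau$, and the norms of the $A_i$.

We begin by removing degeneracies. Append new coordinates $s_{il},t_{il}$ for $1\le i\le m$ and $1\le l\le4m^3+1$, and add $\tau\sum_ls_{il}t_{il}$ to the form $A_i$. Extend the $B_i$ and $x$ by zero. Extend $J$ by $+1$ on the $s_{il}$ and $-1$ on the $t_{il}$. We keep the same notation for the enlarged objects until the end of the proof of the proposition.

Write $A(\lambda)=\sum_i\lambda_iA_i$ and $a(w)=(w^TA_iw)_i$, and similarly for other families of matrices. The new block of $A(\lambda)$ has the eigenvalue $\tau\|\lambda\|_\infty/2$ with multiplicity greater than $4m^3$. Hence, if $\Pi_V$ is the orthogonal projector onto a subspace $V$ of codimension at most $4m^3$,

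$$\|\Pi_VA(\lambda)\Pi_V\|\ge\tau\|\lambda\|_\infty/2.\tag{5}$$

The proof rests on three lemmas. The first finds a small subspace that contains the large part of the forms and has room to adjust their values in every direction. It uses the barycentric spanners of Awerbuch and Kleinberg [15].

**Lemma 3.2:** In time $(b+\log(1/\tau))^{O(1)}$, one can compute a rational basis $\hat A_1,\dots,\hat A_m$ of the span of the $A_i$ and a rational subspace $W_0$ of dimension $O(m^4)$ such that:

1. $\|\hat A_i\Pi\|\le3$ for all $i$, where $\Pi$ is the orthogonal projector onto $W_0^\perp$.
2. For every unit vector $\lambda\in\mathbb R^m$, there is an $(m+2)$-dimensional subspace of $W_0$ on which $d^T\hat A(\lambda)d\ge\|d\|^2/(12m^3)$.

*Proof:* Let $\alpha\ge\max\{1,\max_i\|A_i\|\}$ be an integer of polynomial length. Put $T=2m+3$ and $\beta=\tau/(144m^5\alpha)$. We construct subspaces $\mathbb R^n=V_1\supseteq\dots\supseteq V_T$ with orthogonal projectors $\Pi_t$.

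At stage $t$, we find $w_{t1},\dots,w_{tm}$ in the unit ball of $V_t$ such that $Z_t=[a(w_{t1}),\dots,a(w_{tm})]$ is invertible and

$$\|Z_t^{-1}a(w)\|_\infty\le3\qquad\text{for all }w\in V_t,\ \|w\|\le1.\tag{6}$$

We then round each $w_{tl}$ to a vector $\tilde w_{tl}$ within distance $\beta$, using $O(\log(n/\beta))$ bits per entry, and set

$$V_{t+1}=\{w\in V_t:\ w^TA_i\tilde w_{tl}=0\ \text{ for all }i,l\}.$$

The codimension of $V_T$ is at most $(T-1)m^2\le4m^3$, so (5) applies at every stage. The rounding keeps the length of $\Pi_t$ polynomial, uniformly in $t$.

To obtain (6), note that the vectors $a(\Pi_t(e_p\pm e_q)/2)$ span $\mathbb R^m$, by polarization and (5). Start with $m$ independent ones as the columns of $Z_t$. The $l$-th coordinate of $Z_t^{-1}a(\Pi_tw)$ is a quadratic form $w^TX_lw$ with $\|X_l\|\ge1$. Compute a vector $w$ in the unit ball, with $O(\log n)$ bits per entry, such that $|w^TX_lw|\ge\frac23\|X_l\|$. If this value exceeds $2$, replace $w_{tl}$ by $\Pi_tw$.

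Each replacement more than doubles $|\det Z_t|$. The initial determinant is a nonzero rational of polynomial length, and $|\det Z_t|\le(m\alpha)^m$ throughout. The process therefore stops after polynomially many replacements. At that point $\|X_l\|\le3$ for every $l$, which is (6).

Now define

$$\hat A_i=\sum_j(Z_T^{-1})_{ij}A_j,\qquad W_0=\operatorname{span}\{w_{tl},Jw_{tl}\}_{t,l}+V_T^\perp+\sum_iA_iV_T^\perp .$$

Then $\dim W_0=O(m^4)$, and (6) gives $\|\Pi_T\hat A_i\Pi_T\|\le3$. If $d\perp W_0$, then both $d$ and $\hat A_id$ lie in $V_T$. This proves part 1. By (5), the entries of $Z_T^{-1}$ have magnitude at most $6/\tau$. Thus $\|\hat A(\lambda)\|\le6m^2\alpha/\tau$ for unit $\lambda$.

For part 2, choose $l$ with $|\lambda_l|\ge1/m$. We have $w_{Tl}^T\hat A(\lambda)w_{Tl}=\lambda_l$, and $w_{Tl}$ lies in the unit ball of every $V_t$. By (6), each stage $t$ therefore has a vector $w_t\in\{w_{t1},\dots,w_{tm}\}$ with

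$$|w_t^T\hat A(\lambda)w_t|\ge\frac1{3m^2}.$$

For $s<t$, the definition of $V_t$ gives

$$|w_t^T\hat A(\lambda)w_s|\le\beta\|\hat A(\lambda)\|\le\frac1{24m^3}.$$

At least $m+2$ of the $T$ diagonal values have the same sign. Any combination $d=\sum c_tw_t$ of $m+2$ such vectors satisfies, with that sign,

$$\pm\, d^T\hat A(\lambda)d\ge\Big(\frac1{3m^2}-\frac{m+1}{24m^3}\Big)\|c\|^2\ge\frac{\|c\|^2}{4m^2}\ge\frac{\|d\|^2}{12m^3}.$$

In particular, these vectors are independent. Take their span if the sign is positive, and its image under $J$ otherwise. ■

The second lemma shows that errors in the forms $\hat A_i$ can be removed exactly. It is a quantitative version of the index condition for openness used in geometric control theory [16, Ch. 20].

**Lemma 3.3:** For every $y\in\mathbb R^n$ and $e\in\mathbb R^m$, there is $w\in W_0$ with

$$\hat a(y+w)=\hat a(y)+e,\qquad\|w\|^2\le24m^3\|e\|.$$

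*Proof:* Put $\rho(w)=\hat a(y)+e-\hat a(y+w)$, and let $w$ minimize the coercive function

$$\Psi(w)=\|w\|^2+24m^3\|\rho(w)\|$$

over $W_0$. The inequality $\Psi(w)\le\Psi(0)$ gives the norm bound.

Suppose that $\rho(w)\ne0$, and let $\lambda=\rho(w)/\|\rho(w)\|$. The subspace in part 2 of Lemma 3.2 contains a unit vector $d$ orthogonal to $w$ and to the $m$ vectors $\hat A_i(y+w)$. Then $\rho(w+td)=\rho(w)-t^2\hat a(d)$, so

$$\Psi(w+td)-\Psi(w)=t^2-24m^3t^2\,d^T\hat A(\lambda)d+O(t^4)\le-t^2+O(t^4).$$

This contradicts minimality. ■

Let $F_1,\dots,F_{2m+1}$ denote the matrices $\hat A_i$, the matrices $B_i$, and the identity. All satisfy $\|F_i\Pi\|\le3$. For a parameter $0<\delta\le1/6$, define

$$f(y)=(y^TF_iy)_i,\qquad \mathcal F(\Sigma)=(\operatorname{tr}(\Pi F_i\Pi\Sigma))_i,\qquad G(\lambda)=\Pi(2I-F(\lambda)),$$

$$\mathcal S=\{\Sigma:\ 0\preceq\Sigma\preceq\delta^2I,\ \operatorname{tr}\Sigma\le2\},\qquad D=\dim W_0+\lfloor2/\delta^2\rfloor .$$

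The third lemma is the main step. It splits $f(x)$ into a contribution from the convex set $\mathcal S$ and a contribution from one vector, which can be located using only $2m+1$ parameters.

**Lemma 3.4:** For every $x$ with $\|x\|\le1$, there are $y$ with $\|y\|\le1$, $\Sigma\in\mathcal S$, and $\lambda$ with $\|\lambda\|\le3/\delta$ such that:

1. $\|f(x)-f(y)-\mathcal F(\Sigma)\|\le\sqrt2\,\delta$.
2. $G(\lambda)y=0$.
3. At most $D$ singular values of $G(\lambda)$ are smaller than $1$.

*Proof:* Let $(y,\Sigma)$ minimize

$$\|f(x)-f(y)-\mathcal F(\Sigma)\|^2+\delta^2\big(2\|y\|^2+\operatorname{tr}\Sigma\big)\tag{7}$$

over $y\in\mathbb R^n$ and $0\preceq\Sigma\preceq\delta^2I$. A minimizer exists by coercivity. The value at $(x,0)$ is at most $2\delta^2$. This gives part 1, $\|y\|\le1$, and $\operatorname{tr}\Sigma\le2$.

Set $\lambda=2\delta^{-2}(f(x)-f(y)-\mathcal F(\Sigma))$, so that $\|\lambda\|\le3/\delta$. Stationarity in $y$ reads $F(\lambda)y=2y$, which gives part 2.

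First-order optimality in $\Sigma$ says that $\Sigma$ minimizes $\operatorname{tr}((I-\Pi F(\lambda)\Pi)\Sigma')$ over $0\preceq\Sigma'\preceq\delta^2I$. In an eigenbasis of $\Pi F(\lambda)\Pi$, the diagonal entry of $\Sigma$ must therefore equal $\delta^2$ at every eigenvalue greater than $1$. Since $\operatorname{tr}\Sigma\le2$, there are at most $2/\delta^2$ such eigenvalues.

The remaining eigenvectors in $W_0^\perp$ span a subspace of codimension at most $D$ in $\mathbb R^n$. On it, $d^TG(\lambda)d\ge\|d\|^2$, and hence $\|G(\lambda)d\|\ge\|d\|$. Part 3 follows from the min-max principle. ■

The unequal weights of $\|y\|^2$ and $\operatorname{tr}\Sigma$ in (7) create the gap between parts 2 and 3. Because of this gap, a coarse approximation of $\lambda$ suffices. The contribution of $\Sigma$ will be realized by rounding. That spread-out contributions behave convexly is a familiar principle, found for example in work on essential numerical ranges [17] and simultaneous constraint satisfaction [18].

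*Proof of Proposition 3.1:* Take $\delta=c_1\epsilon^2/m^4$, where $c_1$ is a sufficiently small absolute constant. Let $\Xi$ be a family of $n^{O(1)}$ vectors in $\{\pm1\}^n$ whose coordinates are uniform and four-wise independent; such a family is constructed in [19]. The list is produced as follows.

> **Algorithm 1: Subspace Enumeration**
>
> **S1.** Compute $W_0$ and the $\hat A_i$ by Lemma 3.2.
>
> **S2.** Take a grid that approximates $[-3/\delta,3/\delta]^{2m+1}$ within $\delta$ in the $\ell_1$ norm. For each grid point $\tilde\lambda$, compute orthonormal right singular vectors of $G(\tilde\lambda)$ for its $\min\{D,n\}$ smallest singular values, each to accuracy $\delta/D$. Let $U_{\tilde\lambda}$ be the span of these rational approximations.
>
> **S3.** Take a grid that approximates $[-6,6]^{2m+1}$ within $\delta$ in the $\ell_\infty$ norm. For each grid point $\zeta$, find $\Sigma_\zeta\in\mathcal S$ minimizing $\|\mathcal F(\Sigma_\zeta)-\zeta\|_\infty$ to within $\delta$. For each $\xi\in\Xi$, approximate $\Sigma_\zeta^{1/2}\xi$ within $\delta/n$ by a rational vector, and apply $\Pi$ to obtain $h_{\zeta\xi}$.
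>
> **S4.** Output all subspaces $W_0+U_{\tilde\lambda}+\operatorname{span}\{h_{\zeta\xi}\}$, with the appended coordinates deleted.

Each grid has $(m/\epsilon)^{O(m)}$ points. The minimization in S3 is a semidefinite program over a bounded set with an explicit interior ball, so the ellipsoid method applies. This proves the time bound. Each output has dimension at most $\dim W_0+D+1=O(m^8/\epsilon^4)$.

Fix $x$, and take $y,\Sigma,\lambda$ from Lemma 3.4. We replace $y$ and $\Sigma$ in turn, and then correct the error.

First choose $\tilde\lambda$ with $\|\tilde\lambda-\lambda\|_1\le\delta$. Then $\|G(\tilde\lambda)-G(\lambda)\|\le3\delta$. Hence $\|G(\tilde\lambda)y\|\le3\delta$, and at most $D$ singular values of $G(\tilde\lambda)$ are smaller than $1/2$. The distance from $y$ to the exact singular subspace in S2 is thus at most $6\delta$, and its distance to $U_{\tilde\lambda}$ is at most $7\delta$.

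Let $y'$ be the orthogonal projection of $y$ onto $W_0+U_{\tilde\lambda}$. Since $y-y'\perp W_0$,

$$|f_i(y)-f_i(y')|=|(y+y')^TF_i\Pi(y-y')|\le42\delta.\tag{8}$$

Next, $\|\mathcal F(\Sigma)\|_\infty\le6$, so some $\zeta$ in S3 satisfies

$$\|\mathcal F(\Sigma_\zeta)-\mathcal F(\Sigma)\|_\infty\le3\delta.\tag{9}$$

Let $\xi$ be uniform on $\Xi$, and put $h=\Pi\Sigma_\zeta^{1/2}\xi$. Then $\mathbb E f(h)=\mathcal F(\Sigma_\zeta)$. Using $\|\Sigma_\zeta^{1/2}\|\le\delta$ and $\|\Sigma_\zeta^{1/2}\|_F^2\le2$, we get

$$\operatorname{Var}f_i(h)\le2\|\Sigma_\zeta^{1/2}\Pi F_i\Pi\Sigma_\zeta^{1/2}\|_F^2\le36\delta^2,$$

$$\mathbb E(h^TF_iy')^2=\|\Sigma_\zeta^{1/2}\Pi F_iy'\|^2\le9\delta^2 .$$

Together with (8), (9), and part 1 of Lemma 3.4, these bounds give $\mathbb E\|f(y'+h)-f(x)\|^2=O(m\delta^2)$. Replacing $h$ by $h_{\zeta\xi}$ changes each form by $O(\delta)$, because the difference lies in $W_0^\perp$. Thus, for some $\xi$, the vector $y''=y'+h_{\zeta\xi}$ satisfies

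$$\|f(y'')-f(x)\|=O(\sqrt m\,\delta).$$

In particular $\|y''\|=O(1)$, since the identity is one of the $F_i$.

Finally, Lemma 3.3 supplies $w\in W_0$ with $\hat a(y''+w)=\hat a(x)$ and $\|w\|=O(m^2\sqrt\delta)$. Thus $a(y''+w)=a(x)$ exactly. The forms $B_i$ and the squared norm at $y''+w$ differ from their values at $x$ by $O(m^2\sqrt\delta)$, which is at most $\epsilon$ for small $c_1$.

Deleting the appended coordinates leaves the forms $B_i$ unchanged. It changes each form $A_i$ by at most $(\tau/2)\|y''+w\|^2\le\tau$. This proves (4). ■

### C. The Approximation Scheme

**Theorem 3.1:** For arbitrary antenna numbers, rational data of length $b$, and $\epsilon\in(0,1)$, an $\epsilon$-optimal solution of (2) can be computed deterministically in time $(K/\epsilon)^{O(K^2)}b^{O(1)}$. All implied constants are absolute.

*Proof:* Let the $m=2K^2$ forms $A_i$ be the real and imaginary parts of the gains. Let the $B_i$ be the $2K$ squared beamformer norms, padded with zero forms. Let $J$ change the sign of $v$. Apply Proposition 3.1 with accuracy $\epsilon/(16K)$ and $\tau=\epsilon2^{-Cb}$, where $C$ is a large absolute constant.

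An optimal design $x^*$ has $\|x^*\|^2\le2K$. Apply (4) to $x^*/\sqrt{2K}$ and scale back. Some listed subspace then contains a design whose squared beamformer norms are at most $1+\epsilon/8$ and whose gains are within $4K\tau$ of those of $x^*$. By (3) and the Lipschitz bound, this error in the gains costs at most $\epsilon\gamma^*/4$ in each SINR.

Dividing all beamformers by $\sqrt{1+\epsilon/8}$ restores feasibility and multiplies each SINR by at least $(1+\epsilon/8)^{-2}\ge1-\epsilon/4$. Hence some listed subspace contains a feasible design of value at least $(1-\epsilon/2)\gamma^*$.

Apply Lemma 3.1 to every listed subspace with $\eta=\epsilon2^{-Cb}\le\epsilon\gamma^*/2$, and return the best design found. The subspaces have dimension $(K/\epsilon)^{O(1)}$, which gives the stated running time. ■

The same reduction handles multiple streams and shared power budgets, as in cellular uplinks and downlinks.

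**Corollary 3.1:** Let user $i$ send $d_i$ streams, with $\sum_id_i=K$, and let the users be partitioned into groups that each share a total power budget. Give each user its Gaussian log-determinant rate, treating other users as noise. For rational data, both the minimum rate and the sum rate can be maximized within additive error $\epsilon$ in time $(K/\epsilon)^{O(K^2)}b^{O(1)}$.

*Proof:* Write the precoders as $\sqrt{P_j}V_j$, where $P_j$ is the budget of the group of user $j$. For a receive matrix $U_i$ with $d_i$ columns, put $G_{ij}=U_i^\dagger H_{ij}V_j$. The rate of user $i$ equals

$$\max_{U_i^\dagger U_i\preceq I}\ \log\frac{\det\big(\sigma_i^2I+\sum_jP_jG_{ij}G_{ij}^\dagger\big)}{\det\big(\sigma_i^2I+\sum_{j\ne i}P_jG_{ij}G_{ij}^\dagger\big)}.$$

Indeed, data processing bounds each such expression by the rate. Equality holds for an orthonormal basis of the range of the LMMSE filter, padded with zero columns if necessary.

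Repeat the preceding proof with the following forms. The $A_i$ are the real and imaginary parts of the entries of the $G_{ij}$. The $B_i$ are the group powers and the real and imaginary parts of the entries of the Hermitian matrices $U_i^\dagger U_i$. Dividing all gains by $1+\eta$ costs at most $2K\eta$ nats in total, so accuracy $\epsilon/K^{O(1)}$ suffices in Proposition 3.1.

In Lemma 3.1, impose $U_i^\dagger U_i+S_i^\dagger S_i=I$ with slack matrices $S_i$. A rational target for the exponential of either objective gives polynomial inequalities of degree $O(K)$ in $O(K^2)$ quadratic forms. The bound from [11] is unchanged. ■

## IV. Complexity Lower Bounds

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$. By sparsification [20] and the usual copying of variables, it implies the following for some $c_0>0$. Satisfiability cannot be decided in time $O(2^{c_0n})$ for formulas with $n$ clauses, at most three distinct variables per clause, and at most three occurrences per variable. Throughout this section, the formula is of this kind and $n$ is its number of clauses.

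**Theorem 4.1:** Assume ETH. The following statements hold even if every user has a single antenna at one end of its own link.

1. No algorithm with running time $2^{o(K^2)}b^{O(1)}$ always finds a design of value at least $2^{-K}\gamma^*$, even with at most $K+1$ antennas per node.
2. There is an absolute constant $c>0$ such that, for every sufficiently large fixed $K$, no algorithm finds $\epsilon$-optimal designs in time $O((b/\epsilon)^{cK^2})$.

Part 2 shows that the exponent of $1/\epsilon$ in Theorem 3.1 has the optimal order. It also shows that any algorithm polynomial in $\log(1/\epsilon)$, as in the SIMO case, needs degree $\Omega(K^2)$ in the input length. This matches Lemma 3.1 with $W=\mathbb R^n$.

The reductions distribute the formula over $\Theta(K^2)$ cross links. The grouping in the next lemma is in the spirit of [21].

**Lemma 4.1:** In polynomial time, the variables can be partitioned into $K_0=O(\sqrt n)$ groups and the clauses into $K_0$ classes, some possibly empty, so that each group and each class share at most one occurrence.

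*Proof:* A variable shares a clause with at most six others. Color the variables greedily with seven colors, and cut each color class into groups of size at most $\lceil\sqrt n\rceil$. This gives $O(\sqrt n)$ groups, none containing two variables of the same clause.

A clause meets a common group with at most $9\lceil\sqrt n\rceil$ other clauses. Greedy coloring of these conflicts gives the classes. ■

Both reductions use the same network. Suppose we are given functions $\varphi_{kj}(\tilde u_k,\tilde v_j)$ that are affine in $\tilde v_j$ and in the conjugate of $\tilde u_k$. All power budgets are $1$.

- For each $j$, create a MISO user with noise power $\sigma_j^2$. Its receiver hears only the first antenna of its own transmitter. Write its beamformer as $v_j=v_j^0(1;\tilde v_j)$.
- For each $k$, create a SIMO user with noise power $\bar\sigma_k^2$. Its transmitter reaches only the first antenna of its own receiver. Write its beamformer as $u_k=u_k^0(1;\tilde u_k)$.

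These direct coefficients equal $1$. The only cross links go from MISO transmitters to SIMO receivers. For a parameter $\Gamma>0$, their matrices are defined by

$$g_{kj}=\Gamma\,\overline{u_k^0}\,v_j^0\,\varphi_{kj}(\tilde u_k,\tilde v_j).$$

If all SINRs are at least $\gamma>0$, then $|v_j^0|^2\ge\gamma\sigma_j^2$ and $|u_k^0|^2\ge\gamma\bar\sigma_k^2$, so this parametrization is valid. The norm constraints and (1) give

$$1+\|\tilde v_j\|^2\le\frac1{\gamma\sigma_j^2},\qquad 1+\|\tilde u_k\|^2\le\frac1{\gamma\bar\sigma_k^2},\qquad|\varphi_{kj}|\le\frac1{\Gamma\gamma\sigma_j}.\tag{10}$$

Conversely, if every $\varphi_{kj}$ vanishes and the first two inequalities in (10) hold, then the value $\gamma$ is achievable.

*Proof of Theorem 4.1, part 1:* Use $K=2K_0$ users with unit noise. Give $\tilde v_j$ one coordinate $x$ for each variable in group $j$. Represent its positive literal by $1-x$ and its negative literal by $x$, so that a true literal is represented by zero.

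For each clause with $t$ literals in class $k$, give $\tilde u_k$ another $t-1$ coordinates. Their conjugates, together with one minus the sum of these conjugates, are $t$ weights that sum to $1$. Assign one weight to each literal of the clause. If class $k$ and group $j$ share an occurrence, let $\varphi_{kj}$ be its weight times the expression representing its literal. Otherwise let $\varphi_{kj}=0$. Each group or class has at most $K_0$ members, so at most $K+1$ antennas are needed per node.

If the formula is satisfiable, use a satisfying assignment and put weight $1$ on a true literal in each clause. All $\varphi_{kj}$ vanish, and $\gamma^*\ge1/(1+K_0)$.

If it is unsatisfiable, take any design of positive value and round each variable to true when $\operatorname{Re}x\ge1/2$. Some clause is violated. Its literal expressions all have magnitude at least $1/2$, and one of its weights has magnitude at least $1/3$. By (10), $\gamma^*\le6/\Gamma$.

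With $\Gamma=7(1+K_0)2^K$, a $2^K$-approximation distinguishes the two cases. Since $K^2=O(n)$ and $b=n^{O(1)}$, part 1 follows. ■

For part 2, each link must carry many occurrences. We pack several equations into one by a positional encoding, as in [22].

**Lemma 4.2:** For $1\le K_1\le K_0$, put $s=\lceil K_0/K_1\rceil^2$ and $\Lambda=K_12^s$. In time $\Lambda^{O(1)}$, one can construct a system

$$\|C_{kj}x_j\|^2+\|E_{kj}y_k\|^2=c_{kj},\qquad1\le k,j\le17K_1,\tag{11}$$

in complex vectors $x_j,y_k$, with Gaussian integer matrices and integers $0\le c_{kj}\le\Lambda^{O(1)}$, that has the following properties. If the formula is satisfiable, (11) has a solution. If all equations can be met within $\Lambda^{-C_1}$, where $C_1$ is an absolute constant, then the formula is satisfiable.

*Proof:* Merge the groups into $K_1$ left nodes and the classes into $K_1$ right nodes, with at most $\lceil K_0/K_1\rceil$ in each. A left node and a right node then share at most $s$ occurrences.

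A left node holds the truth bits of its variables. A right node holds one bit per occurrence and two slack bits per clause. Require each occurrence bit to equal the truth value of its literal. For each clause, require the sum of its occurrence bits to equal $1$ plus the sum of its slack bits. This binary system is solvable exactly when the formula is satisfiable.

On binary vectors, each equation has an integer residual of magnitude at most $3$. Up to $s$ equations can therefore be replaced by their sum with weights $1,4,4^2,\dots$, without changing the binary solutions. This leaves at most one shared equation per pair of nodes and at most $K_1$ private equations per node.

Split the bits of each node into at most $3K_1$ blocks of $s$ bits, padding if necessary. Index the values of a block by $a\in\{0,\dots,2^s-1\}$. For each block, introduce variables $w\in\mathbb C^{2^s}$ and $z\in\mathbb C^2$, and impose the five private equations

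$$\sum_a|w_a|^2=1,\qquad |t_1z_1+t_2z_2|^2=\sum_a|t_1+t_2a|^2|w_a|^2,\tag{12}$$

where $t\in\{(1,0),(0,1),(1,1),(1,\mathrm i)\}$. In the packed equations, replace each bit by the sum of $|w_a|^2$ over those $a$ in which that bit is $1$. A binary solution gives a solution of the new system: in a block with value $a$, take $w=e_a$ and $z=(1,a)$.

Conversely, suppose that all equations hold within $\eta\le1/2$. Put $\pi_a=|w_a|^2$ and $X=\sum_a\pi_a(1,a)^T(1,a)$. The four test vectors in (12) determine a Hermitian $2\times2$ matrix, so $X=zz^\dagger+O(\eta)$. Since the entries of $X$ are $O(4^s)$,

$$\sum_{a<a'}\pi_a\pi_{a'}(a-a')^2=\det X=O(4^s\eta).$$

The left side is at least $\frac12(\sum_a\pi_a)(\sum_a\pi_a-\max_a\pi_a)$. Thus $\pi$ is within $O(4^s\eta)$, in the $\ell_1$ norm, of a point mass. Round every block to that point. Each packed equation then has an integer residual of magnitude at most $\Lambda^{O(1)}\eta$. For $\eta$ a sufficiently small inverse power of $\Lambda$, all these residuals vanish.

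It remains to obtain the form (11). Move all variable terms to the left side. Negative coefficients occur only on the terms $|w_a|^2$. Adding multiples of the normalization equations makes all coefficients and right sides nonnegative integers of size $\Lambda^{O(1)}$. This changes the error tolerance by at most a factor $\Lambda^{O(1)}$. Realize each integer coefficient by repeating a matrix row.

Each node now has at most $16K_1$ private equations. Add $16K_1$ nodes without variables to each side, and assign each private equation to a distinct pair formed by its node and a new opposite node. Unused pairs receive the equation $0=0$. ■

*Proof of Theorem 4.1, part 2:* Take $K_1=\lfloor K/34\rfloor$, let $n$ be large, and construct (11).

For each $j$, stack the matrices $C_{kj}$ vertically and replace the stack by the orthogonal projector onto its range, keeping the same row blocks. The projector has rational real and imaginary parts, and the set of attainable tuples $(C_{kj}x_j)_k$ is unchanged. Do the same with the $E_{kj}$ for each $k$. We now have

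$$\sum_k\|C_{kj}x_j\|^2\le\|x_j\|^2,\qquad\sum_j\|E_{kj}y_k\|^2\le\|y_k\|^2,\tag{13}$$

and every attainable tuple is attained with equality in (13).

Introduce further vectors $x'_{kj}$ and $y'_{kj}$, and set

$$\tilde v_j=(x_j;(y'_{kj})_k),\qquad\tilde u_k=(y_k;(x'_{kj})_j),$$

$$\varphi_{kj}=(x'_{kj})^\dagger C_{kj}x_j+(E_{kj}y_k)^\dagger y'_{kj}-c_{kj}.$$

Choose

$$\sigma_j^{-2}=1+\sum_kc_{kj},\qquad\bar\sigma_k^{-2}=1+\sum_jc_{kj},\qquad\Gamma=1/\epsilon=\Lambda^{C_2},$$

where $C_2$ is a large absolute integer. Add isolated single-antenna users of SINR $1$ to reach exactly $K$ users.

Suppose that the formula is satisfiable. Take a solution of (11) with equality in (13), and put $x'_{kj}=C_{kj}x_j$ and $y'_{kj}=E_{kj}y_k$. Then every $\varphi_{kj}$ vanishes, $\|\tilde v_j\|^2=\sum_kc_{kj}$, and $\|\tilde u_k\|^2=\sum_jc_{kj}$. Hence $\gamma^*\ge1$.

Conversely, suppose that some design has value at least $1-\epsilon$. Expanding the squares and using (13), and then (10), gives

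$$\begin{aligned}&\sum_{k,j}\big(\|x'_{kj}-C_{kj}x_j\|^2+\|y'_{kj}-E_{kj}y_k\|^2\big)\\&\qquad\le\sum_j\|\tilde v_j\|^2+\sum_k\|\tilde u_k\|^2-2\sum_{k,j}(c_{kj}+\operatorname{Re}\varphi_{kj})\le\Lambda^{O(1)}\epsilon .\end{aligned}$$

By (10), all vectors have norm at most $\Lambda^{O(1)}$, and $|\varphi_{kj}|\le\Lambda^{O(1)}\epsilon$. Substituting into the definition of $\varphi_{kj}$ shows that (11) holds within $\Lambda^{O(1)}\sqrt\epsilon$. These implied constants do not depend on $C_2$. For large $C_2$, Lemma 4.2 implies that the formula is satisfiable.

Thus an $\epsilon$-optimal design decides satisfiability. For fixed $K$ and large $n$, the construction time, $b$, and $1/\epsilon$ are all at most $2^{C_3n/K^2}$, with $C_3$ absolute. An algorithm with running time $O((b/\epsilon)^{cK^2})$ would decide the formula in time $2^{O(n/K^2)}+O(2^{2cC_3n})$. For $c<c_0/(2C_3)$ and sufficiently large $K$, this contradicts ETH. ■

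## V. Conclusion

We have shown that max-min fairness linear transceiver design for MIMO interference channels with rational data admits an approximation scheme that is fixed-parameter tractable in the number of users. The search reduces to a list of subspaces whose dimension depends only on the number of users and the accuracy. Under ETH, the exponent $K^2$ in the running time is optimal up to a constant factor, even for networks made entirely of SIMO and MISO links.

The algorithm establishes a complexity bound. Its constants are large, and we make no claim about its practical speed. For constant $\epsilon$, a logarithmic gap remains in the exponent, between the upper bound $2^{O(K^2\log K)}b^{O(1)}$ and the conditional lower bound of Theorem 4.1.

## References

[1] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, vol. 54, no. 1, 2006.

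[2] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Coordinated beamforming for MISO interference channel: Complexity analysis and efficient algorithms," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[3] Y.-F. Liu, M. Hong, and Y.-H. Dai, "Max-min fairness linear transceiver design problem for a multi-user SIMO interference channel is polynomial time solvable," *IEEE Signal Process. Lett.*, vol. 20, no. 1, 2013.

[4] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Max-min fairness linear transceiver design for a multi-user MIMO interference channel," *IEEE Trans. Signal Process.*, vol. 61, no. 9, 2013.

[5] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "Linear transceiver design for a MIMO interfering broadcast channel achieving max-min fairness," *Signal Process.*, vol. 93, no. 12, 2013.

[6] Y.-F. Liu, "Dynamic spectrum management: A complete complexity characterization," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

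[7] M. Razaviyayn, M. Sanjabi, and Z.-Q. Luo, "Linear transceiver design for interference alignment: Complexity and computation," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.

[8] M. M. Naghsh, M. Masjedi, A. Adibi, and P. Stoica, "Max-min fairness design for MIMO interference channels: A minorization-maximization approach," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[9] P. Cao, E. A. Jorswieck, and S. Shi, "Pareto boundary of the rate region for single-stream MIMO interference channels: Linear transceiver design," *IEEE Trans. Signal Process.*, vol. 61, no. 20, 2013.

[10] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.*, vol. 10, 1993.

[11] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, 2005.

[12] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, no. 1, 2016.

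[13] E. A. Jorswieck, E. G. Larsson, and D. Danev, "Complete characterization of the Pareto boundary for the MISO interference channel," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

[14] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[16] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[17] C.-K. Li and Y.-T. Poon, "The joint essential numerical range of operators: Convexity and related results," *Studia Math.*, vol. 194, 2009.

[18] A. Bhangale, S. Kopparty, and S. Sachdeva, "Simultaneous approximation of constraint satisfaction problems," in *Proc. ICALP*, 2015.

[19] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, no. 4, 1986.

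[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[21] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, "Tight lower bounds on graph embedding problems," *J. ACM*, vol. 64, no. 3, 2017.

[22] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM SODA*, 2010.
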